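\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\def\RR{\mathbb{R}}\def\CC{\mathbb{C}}\def\ZZ{\mathbb{Z}}\def\E{\mathbb{E}}
\def\bx{\mathbf{x}}\def\ve{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Nearly Optimal Infinitely Divisible Approximations of\\ Autoregressive Kernels on Bounded Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the autoregressive kernel of Cuturi and Doucet can be approximated by an infinitely divisible kernel, or equivalently how well its divergence can be approximated by a squared Hilbertian distance. Consider the kernel of order $p$ on series of a common length $n>p$, with observations in $\RR^d$ of squared norm at most $\Lambda$, and fix the parameter $\alpha>0$ of the kernel. We prove that the best approximation factor for the divergence is
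\[
\min\{d,\;n/p,\;1+\sqrt{p\Lambda}\},
\]
up to powers of $\log(n(2+\Lambda))$. The lower bound applies to every feature map. The main upper bound is attained by an explicit kernel built from autoregressive kernels on a bank of filters. Its guarantee is polylogarithmic for scalar series of any order, and in any dimension when $p$ is proportional to $n$. Some dependence on $\Lambda$ is necessary: for scalar series of unbounded amplitude the factor can be linear in $p$.
\end{abstract}

\section{Introduction}

A positive kernel is infinitely divisible when all of its positive powers are positive definite. Such a kernel has a bandwidth that can be tuned freely, and its logarithm defines a Hilbertian distance \citep[\S3.2--3.3]{berg}. \citet{cd} put forward both properties as advantages of their autoregressive kernel, which compares two time series by integrating the product of their likelihoods over vector autoregressive models of order $p$. Like the semigroup kernels of \citet{cfv}, it is given by negative powers of determinants of second moment matrices.

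The proof of infinite divisibility in \citet[Lemma 2 and Theorem 2]{cd} cannot be correct. By a theorem of Gindikin \citep[Chapter VII]{fk}, stated for kernels by \citet[Theorem 3.10]{sra}, $|P+Q|^{-\beta}$ is a positive definite kernel on real positive definite matrices of size $r$ only if $2\beta$ is an integer or exceeds $r-1$. The associated log-determinant distance is therefore not Hilbertian, a fact that \citet{zhang} has recently extended to the quantum Jensen--Shannon distance. These results are qualitative and concern unstructured matrices. They leave open the possibility of a good Hilbertian substitute on the matrices that come from time series. One known substitute, the Bhattacharyya kernel \citep{jebara}, saturates, and guarantees only a factor $\min\{pd,n-p\}$ up to a logarithm. Other distances have been designed for Toeplitz covariance matrices \citep{georgiou,said}. We know of no published estimate of the best factor that uses the lag structure.

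We determine this factor up to logarithms, for series of length $n$ in $\RR^d$ whose observations have squared norm at most $\Lambda$. It is $\min\{d,n/p,1+\sqrt{p\Lambda}\}$. The lag structure thus removes a factor of $p$ from both $pd$ and $n$. The factor is not monotone in the order: for $\Lambda=1$ and large $d$ it peaks at about $n^{1/3}$, when $p$ is about $n^{2/3}$.

The upper bound combines two estimates. Cutting the spectrum of a series in two changes the log-determinant by only about $\min\{d,n/p\}$. Conversely, once the windows are given smooth weights, the divergences observed in separate frequency bands cannot add up to much more than the full divergence. A classical dyadic stopping argument then compares the divergence with a count of bands in which two series differ. We borrow from the theory of time and band limiting \citep{slepian}: the low numerical rank of a cut is the phenomenon quantified by \citet{karnik}, and smooth dyadic cutoffs were used to study it by \citet{israel}. The lower bounds follow the standard method of Poincar\'e inequalities \citep{llr}, and use the familiar principle that rank-one moves mix matrices quickly.

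Section~\ref{sec:def} defines the distortion and states the results. Section~\ref{sec:upper} constructs the approximating kernels. Section~\ref{sec:lower} proves the lower bounds and closes with a discussion.

\section{The Distortion of Autoregressive Kernels}\label{sec:def}

Section~\ref{subsec:div} rewrites the autoregressive kernel as a matrix divergence, Section~\ref{subsec:main} states our two theorems, and Section~\ref{subsec:rank} collects the elementary tools used in their proofs.

\subsection{Autoregressive Kernels as Log-Determinant Divergences}\label{subsec:div}

We write $|P|$ for the determinant, $\|P\|$ for the operator norm and $\|P\|_F$ for the Frobenius norm. For Hermitian positive definite matrices, let
\begin{align*}
S(P,Q)&=\log\left|\tfrac{P+Q}2\right|-\tfrac12\log|P|-\tfrac12\log|Q|,\\
C(P,Q)&=(P+Q)^{-1/2}(P-Q)(P+Q)^{-1/2}.
\end{align*}
The following facts are standard.

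\begin{lemma}\label{lem:S}
Write $S=S(P,Q)$ and $C=C(P,Q)$, and let $e^{u_i}$ be the eigenvalues of $P^{-1}Q$.
\begin{enumerate}
\item[(a)] $S=\sum_i\log\cosh(u_i/2)=-\frac12\log|I-C^2|$, and $1-e^{-S}\le\|C\|_F^2\le2S$.
\item[(b)] If $\hat P=GPG^*+R$ and $\hat Q=GQG^*+R$ are positive definite and $R\succeq0$, then $C(\hat P,\hat Q)=U^*CU$, where $U=(P+Q)^{1/2}G^*(\hat P+\hat Q)^{-1/2}$ is a contraction. Neither $S$ nor $\|C\|_F$ increases under this operation.
\item[(c)] The kernel $1-e^{-S}$ is negative definite.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), diagonalize $P$ and $Q$ simultaneously and use $1-|I-C^2|\le\tr C^2$. For (b), $U^*U\preceq I$, so the singular values of $C$ decrease. For (c), $e^{-S}$ is the $L^2$ dot-product of the square roots of the centered complex Gaussian densities with covariances $P$ and $Q$.
\end{proof}

Fix $1\le p<n$ and $\Lambda>0$, and set $q=p+1$ and $N=n-p$. Let $\mathcal X$ be the set of series $\bx=(x_1,\dots,x_n)$ in $\RR^d$ with $\|x_t\|^2\le\Lambda$ for all $t$. Stack $x_t,x_{t-1},\dots,x_{t-p}$ in a window $z_t\in\RR^{qd}$, and define
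\[
P_\bx=I+\frac1N\sum_{t=p+1}^nz_tz_t^T,\qquad S(\bx,\bx')=S(P_\bx,P_{\bx'}).
\]
Let $S^\circ$ be defined in the same way after deleting $x_t$ from $z_t$. By \citet[Proposition 1]{cd}, the autoregressive kernel with parameter $\alpha>0$, normalized to equal $1$ on the diagonal, is
\[
\exp\left(-\tfrac d2D_\alpha\right),\qquad D_\alpha=(1-\alpha)S^\circ+\alpha S .
\]
Lemma~\ref{lem:S}(b) gives $0\le S^\circ\le S$, and hence
\begin{equation}\label{eq:alpha}
\min\{1,\alpha\}\,S\le D_\alpha\le\max\{1,\alpha\}\,S .
\end{equation}
It is therefore enough to study $S=D_1$.

\subsection{The Best Infinitely Divisible Approximation}\label{subsec:main}

\begin{definition}
The distortion $K(d,n,p,\Lambda)$ is the infimum of the numbers $K\ge1$ for which some negative definite kernel $\psi$ on $\mathcal X$ satisfies $S\le\psi\le KS$.
\end{definition}

By Schoenberg's theorems, this asks for a feature map $F$ into a Hilbert space with $S\le\|F(\bx)-F(\bx')\|^2\le KS$. Equivalently, it asks for an infinitely divisible kernel lying between $e^{-KS}$ and $e^{-S}$. Infinite divisibility of $e^{-S}$ itself would give $K=1$. Throughout, we write
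\[
L=\log\big(n(2+\Lambda)\big),\qquad\nu=\min\{d,n/p\},
\]
and $\lesssim$ and $O(\cdot)$ hide absolute constants.

\begin{theorem}\label{theo:main}
For all $d\ge1$, $1\le p<n$ and $\Lambda>0$,
\[
L^{-4}\min\left\{d,\frac np,1+\sqrt{p\Lambda}\right\}\lesssim K(d,n,p,\Lambda)\lesssim L^{10}\min\left\{d,\frac np,1+\sqrt{p\Lambda}\right\}.
\]
\end{theorem}

For $d=1$ the minimum equals $1$. The next result shows that the remaining factor cannot be bounded polylogarithmically in $n$ alone.

\begin{theorem}\label{theo:unbounded}
If $1\le n-p\le(p+1)/2$, then $\sup_{\Lambda>0}K(1,n,p,\Lambda)\ge(n-p)/2$.
\end{theorem}

By Equation~\eqref{eq:alpha}, both theorems hold for $D_\alpha$ after losing a factor $\max\{\alpha,1/\alpha\}$.

\subsection{Numerical Rank and Smooth Weights}\label{subsec:rank}

Set $\Gamma=e^L\ge4$, so that $I\preceq P_\bx\preceq\Gamma I$. Let $m$ be the power of two with $4n\le m<8n$. Let $\ve=\Gamma^{-c_0}$, and let $k=2\lceil2\log(1/\ve)\rceil$, an even integer of order $L$.

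A number or matrix is \emph{negligible} if its norm is at most $\Gamma^{c}\ve$, where $c$ is an absolute constant that does not depend on $c_0$. Finitely many such exponents occur below. We fix the absolute constant $c_0$ so large that every negligible quantity is smaller than $1/(2m)$. A matrix has \emph{essential rank} at most $\varrho$ if it differs by a negligible matrix from one of rank at most $\varrho$.

\begin{lemma}\label{lem:weyl}
Let $P-I$ and $Q-I$ be positive semidefinite, of rank at most $2m$ and norm $\Gamma^{O(1)}$. If $P-Q$ has essential rank at most $\varrho$, then $\big|\log|P|-\log|Q|\big|\lesssim(\varrho+1)L$.
\end{lemma}
\begin{proof}
Weyl's inequality gives $\lambda_{i+\varrho}(P)\le\lambda_i(Q)+1/(2m)$ for the decreasingly ordered eigenvalues. Thus $\log|P|\le\varrho\log\|P\|+\log|Q|+1$, and the same holds with $P$ and $Q$ exchanged.
\end{proof}

Frequencies are the points $\theta$ of $\frac1m\ZZ/\ZZ$, and $\|\theta\|$ is the distance from $\theta$ to $0$ on the circle $\RR/\ZZ$. For a union $B$ of arcs, $|B|$ is its length and $E_B$ is the projection of $\CC^{\ZZ_m}$ onto the characters $(e^{2\pi it\theta})_t$ with $\theta\in B$. For an interval $J$ of $\ZZ_m$, $\Pi_J$ is the coordinate projection.

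\begin{lemma}\label{lem:band}
If $J$ has at most $s$ elements and $B$ is a union of at most two arcs, then $\Pi_JE_B$ has essential rank $O(L(1+s|B|))$.
\end{lemma}
\begin{proof}
Split $B$ into $O(1+s|B|)$ arcs of length at most $1/s$. Fix $t_0\in J$ and a point $\theta_0$ in one of these arcs. On that arc, $e^{2\pi it\theta}$ is a function of $t$, times a function of $\theta$, times $e^{2\pi i(t-t_0)(\theta-\theta_0)}$. Truncating the Taylor series of the last factor after $O(L)$ terms leaves an error below $\ve$.
\end{proof}

Finally, for a \emph{level} $h\ge1$, let $\phi^h$ be the $k$-fold convolution of the uniform distribution on $\{-2^h,\dots,2^h\}$. It is supported on $[-s_h,s_h]$, where $s_h=k2^h$. The Fourier transform of that uniform distribution is real and has modulus at most $1/4$ for $\|\theta\|\ge2^{-h}$. Hence
\begin{equation}\label{eq:phi}
0\le\hat\phi^h\le\hat\phi^h(0)=1,\qquad\hat\phi^h(\theta)\le\ve\quad\text{for }\|\theta\|\ge2^{-h}.
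\end{equation}

\section{Autoregressive Kernels on a Filter Bank}\label{sec:upper}

This section proves the upper bound in Theorem~\ref{theo:main}. Sections~\ref{subsec:circ} and~\ref{subsec:cut} show that the log-determinant is nearly additive over frequency bands. Section~\ref{subsec:bank} builds a kernel that achieves the factor $\nu L^{10}$, and Section~\ref{subsec:small} treats small amplitudes.

\subsection{A Circulant Formulation}\label{subsec:circ}

A \emph{signal} is a block circulant matrix $Z$, with rows indexed by lags $j\in\ZZ_m$ and columns by times $t\in\ZZ_m$, whose blocks have $d$ rows and one or two columns, and which satisfies $\|Z\|_F\le3\Gamma$. Extending series by zero, we obtain the signals
\[
Z_\bx=N^{-1/2}\big[x_{t-j}\big]_{j,t},\qquad\bar Z=(2N)^{-1/2}\big[(x_{t-j}\;\;x'_{t-j})\big]_{j,t}.
\]
Matrices of size $m$ act on either side of $Z$ blockwise. If $G$ is a circulant contraction, such as $E_B$ or a shift, then $GZ=ZG$ is again a signal. For $M,W\succeq0$ of size $m$, define
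\begin{align*}
P_Z(M,W)&=I+M^{1/2}ZWZ^*M^{1/2},\\
\Phi_Z(M,W)&=\log|P_Z(M,W)|=\log|I+W^{1/2}Z^*MZW^{1/2}|.
\end{align*}
Let $\Pi=\Pi_{[0,p]}$ and $\Omega=\Pi_{[p+1,n]}$. Then $P_{Z_\bx}(\Pi,\Omega)=P_\bx\oplus I$, and $P_{\bar Z}$ is the average of $P_{Z_\bx}$ and $P_{Z_{\bx'}}$. An omitted argument $W$ is understood to be $\Omega$.

The function $\Phi_Z$ is unchanged when $M$ and $W$ are shifted together. It is increasing and concave in $M$. It also has \emph{diminishing returns}: for $M'\succeq0$, the increment $\Phi_Z(M+M')-\Phi_Z(M)$ decreases as $M$ increases. This follows from $\log|P+R|-\log|P|=\int_0^1\tr[(P+uR)^{-1}R]\,du$.

Suppose that $0\preceq M,W,W'\preceq I$, that $B$ is a union of at most two arcs, and that $M^{1/2}(I-E_B)Z$ is negligible. Then $P_Z(M,W)$ depends on $W$ only through $E_BWE_B$, up to a negligible error. If $W-W'$ is supported on two intervals of length at most $s$, Lemmas~\ref{lem:weyl} and~\ref{lem:band} give
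\begin{equation}\label{eq:time}
|\Phi_Z(M,W)-\Phi_Z(M,W')|\lesssim L^2(1+s|B|).
\end{equation}

\subsection{The Cost of Cutting the Spectrum}\label{subsec:cut}

We first show that narrowband observations made just outside a window add little to the log-determinant. The factor $n/p$ comes from this lemma.

\begin{lemma}\label{lem:extra}
Let $\Pi'$ be the projection onto an interval of $q'\ge q/2$ lags. Let $0\preceq M_0\preceq I$ be supported on an interval of $s$ lags that is disjoint from it and adjacent to it. Suppose that $M_0^{1/2}(I-E_B)Z$ is negligible, where $B$ is a union of at most two arcs and $|B|\lesssim L/s$. Then
\[
0\le\Phi_Z(\Pi'+M_0)-\Phi_Z(\Pi')\lesssim\nu L^3 .
\]
\end{lemma}
\begin{proof}
Call the increment $\delta$. Up to a negligible error, $Z^*M_0Z$ equals $Z^*E_BM_0E_BZ$, which has essential rank $O(dL^2)$ by Lemma~\ref{lem:band}. Lemma~\ref{lem:weyl} gives $\delta\lesssim dL^3$.

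For the other bound, let $\ell=\lfloor q'/s\rfloor$. For $0\le i\le\ell$, let $M_i$ be the shift of $M_0$ by $is$ lags towards $\Pi'$. Write $M_{a,b}=M_a+\dots+M_b$, with $M_{1,0}=0$. The $M_i$ have disjoint supports and $M_{1,\ell}\preceq\Pi'$. By diminishing returns,
\[
\delta\le\Phi_Z(M_{0,i})-\Phi_Z(M_{1,i}),\qquad0\le i\le\ell .
\]
Shifts commute with $E_B$ and $Z$, so each $M_{0,i}^{1/2}(I-E_B)Z$ is negligible. For $i\ge1$ we have $\Phi_Z(M_{1,i})=\Phi_Z(M_{0,i-1},\Omega')$, where $\Omega'$ is a shift of $\Omega$ by $s$. Equation~\eqref{eq:time} therefore gives $\Phi_Z(M_{1,i})\ge\Phi_Z(M_{0,i-1})-O(L^3)$. The sum over $i$ telescopes to
\[
(\ell+1)\delta\le\Phi_Z(M_{0,\ell})+O(\ell L^3).
\]
Equation~\eqref{eq:time} with $W'=0$ gives $\Phi_Z(M_{0,\ell})\lesssim L^2+L^3N/s$. Since $\ell+1\ge q/(2s)$, we obtain $\delta\lesssim L^3(1+N/q)\le L^3n/p$.
\end{proof}

\begin{proposition}\label{prop:cut}
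For every signal $Z$ and every arc $A$,
\[
\big|\Phi_Z(\Pi)-\Phi_{E_AZ}(\Pi)-\Phi_{(I-E_A)Z}(\Pi)\big|\lesssim\nu L^7 .
\]
\end{proposition}
\begin{proof}
Write $E=E_A$ and $\omega=e^{2\pi i/m}$. There are integers $a,b$ such that the off-diagonal entries of $E$ are
\[
E_{tj}=\frac{\omega^{b(t-j)}-\omega^{a(t-j)}}{m(\omega^{t-j}-1)} .
\]

\emph{Step 1: the leakage has low rank.} Let $J=[j_0,j_1]$ and $T=(I-\Pi_J)E\,\Pi_J$. Identify the complement of $J$ with the integers in $(j_1,j_0+m)$, and let $\delta(t)$ be the distance from a real $t$ in this interval to its endpoints. For a unit vector $f$ and an integer $t$ in this interval,
\begin{equation}\label{eq:tail}
(Tf)_t=\omega^{bt}u_b(t)-\omega^{at}u_a(t),\qquad u_a(z)=\sum_{j\in J}\frac{\omega^{-aj}f_j}{m(e^{2\pi i(z-j)/m}-1)},
\end{equation}
with $u_b$ defined likewise. If $\delta(t)\ge1/2$, the denominators are bounded away from zero on the disc $|z-t|\le\delta(t)/2$. Thus $u_a$ and $u_b$ are holomorphic and $O(\sqrt m)$ on that disc. Cover the complement of $J$ by $O(L)$ intervals, each of radius at most a quarter of the value of $\delta$ at its center. Replacing $u_a$ and $u_b$ on each interval by Taylor polynomials of degree $O(L)$ approximates $T$ within $\ve$ by a matrix of rank $O(L^2)$.

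\emph{Step 2: each direction of leakage is cheap.} Take $J=[0,p]$, and let $v$ be a unit left singular vector of $T$ whose singular value exceeds $\ve$. It has the form of Equation~\eqref{eq:tail}, with two functions $u$ that satisfy, by Cauchy's estimates,
\[
|u^{(i)}(t)|\lesssim\ve^{-1}\sqrt m\;i!\,(2/\delta(t))^i .
\]
By convolving a step with $k+1$ boxes of width $1/(k+1)$, choose a nonincreasing $\eta\in C^k(\RR)$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\eta^{(i)}|\le O(k)^i$ for $i\le k$. On each side of $J$ take the functions $\eta(\delta/2^i)-\eta(2\delta/2^i)$ for $1\le2^i\le m/8$. Together with $1-\eta(8\delta/m)$, they form a partition of unity on the complement of $J$, with $O(L)$ members.

Each member $\chi$ is supported on an interval of some number $s$ of lags adjacent to $J$. On its support $\delta\ge s/8$, and $|\chi^{(i)}|\le O(k/s)^i$ for $i\le k$. Leibniz's rule gives $|(\chi u)^{(k)}|\lesssim\ve^{-1}\sqrt m\,O(k/s)^k$, and the same bound holds for $k$-th finite differences. Summing by parts $k$ times,
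\[
\Big|\sum_t\chi(t)u(t)e^{-2\pi it\theta}\Big|\lesssim(m+k)\,\ve^{-1}\sqrt m\;O\Big(\frac k{s\|\theta\|}\Big)^k .
\]
Since $e^{-k}\le\ve^4$, this is negligible once $\|\theta\|$ exceeds a constant times $k/s$. Hence $(I-E_B)(\chi v)$ is negligible for a set $B$ consisting of two arcs of length $O(L/s)$ around $a/m$ and $b/m$. Lemma~\ref{lem:extra} thus applies to $M_0=(\chi v)(\chi v)^*$.

We have $vv^*\preceq O(L)\sum_\chi(\chi v)(\chi v)^*$. Monotonicity, concavity and diminishing returns give $\Phi_Z(\Pi+vv^*)-\Phi_Z(\Pi)\lesssim\nu L^5$. Let $\Pi^+$ be the projection $\Pi+\sum vv^*$, summed over an orthonormal family of all these singular vectors. There are $O(L^2)$ of them by Step 1, so
\begin{equation}\label{eq:plus}
\Phi_Z(\Pi^+)\le\Phi_Z(\Pi)+O(\nu L^7),\qquad\|(I-\Pi^+)E\,\Pi\|\le\ve .
\end{equation}

\emph{Step 3: conclusion.} Write $\tilde M=EME+(I-E)M(I-E)$. Since $E$ commutes with $Z$,
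\[
\Phi_{EZ}(\Pi)+\Phi_{(I-E)Z}(\Pi)=\Phi_Z(\tilde\Pi,\tilde\Omega).
\]
By Step 1 with $J=[p+1,n]$, the commutator $E\Omega-\Omega E$ has essential rank $O(L^2)$, and so does $\Omega-\tilde\Omega$. Lemma~\ref{lem:weyl} and Fischer's determinant inequality yield
\[
\Phi_Z(\Pi,\Omega)-O(L^3)\le\Phi_Z(\Pi,\tilde\Omega)\le\Phi_Z(\tilde\Pi,\tilde\Omega)\le\Phi_Z(\tilde\Pi,\Omega)+O(L^3).
\]
By Equation~\eqref{eq:plus}, $\tilde\Pi$ is within $4\ve$ of $\Pi^+\tilde\Pi\Pi^+\preceq\Pi^+$. Therefore $\Phi_Z(\tilde\Pi,\Omega)\le\Phi_Z(\Pi)+O(\nu L^7)$, which completes the proof.
\end{proof}

\subsection{The Filter Bank Kernel}\label{subsec:bank}

Let $H\ge0$ be the number of levels $h\ge1$ for which $8s_h\le\min\{q,N\}$. Then
\begin{equation}\label{eq:H}
H\lesssim L,\qquad2^{-H}\lesssim L/\min\{q,N\}.
\end{equation}
Let $\mathcal D_h$ be the partition of the circle into $2^h$ half-open dyadic arcs. We write $3A$ and $5A$ for the concentric dilates of an arc $A$.

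Fix $1\le h\le H$, and abbreviate $s=s_h$ and $\phi=\phi^h$. For $A\in\mathcal D_h$, let $G_A$ be the circulant matrix whose eigenvalue at frequency $\theta$ is
\[
\sum_{\theta'\in3A}\hat\phi(\theta-\theta')\Big/\sum_{\theta'}\hat\phi(\theta').
\]
This filter satisfies $0\preceq G_A\preceq I$, and its entries vanish at distance more than $s$ from the diagonal. By Equation~\eqref{eq:phi}, $E_A(I-G_A)$ and $(I-E_{5A})G_A$ are negligible. Let $\Omega_j$ be the shift of $\Omega$ by $j$, and set
\[
W_h=\sum_j\phi_j\Omega_j,\qquad\Pi_u=\Pi_{[u,p-u]},\qquad P^A_\bx=P_{G_AZ_\bx}(\Pi_{2s},W_h).
\]
Thus $P^A_\bx$ is the regularized second moment matrix of the filtered series, with shorter windows and smooth weights on these windows. Put $S_A=S(P^A_\bx,P^A_{\bx'})$. At level $0$, where $A$ is the whole circle, put $S_A=S(\bx,\bx')$.

\begin{definition}
The filter bank kernel with bandwidth $t>0$ is $e^{-t\psi}$, where
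\[
\psi(\bx,\bx')=\sum_{h=0}^H\sum_{A\in\mathcal D_h}\big(1-e^{-S_A}\big).
\]
\end{definition}

By Lemma~\ref{lem:S}(c), $\psi$ is negative definite, so this kernel is infinitely divisible. The next two propositions compare $\psi$ with $S$.

\begin{proposition}\label{prop:U}
On $\mathcal X$, $\psi\lesssim L^3S$.
\end{proposition}
\begin{proof}
Level $0$ contributes at most $S$. We show that each other level contributes $O(L^2S)$. Primes denote the matrices attached to $\bx'$, and $Z=Z_\bx$.

\emph{Smoothing the weights.} Let $P_j=P_Z(\Pi_s,\Omega_j)$ for $|j|\le s$, and let $\bar P=P_Z(\Pi_s,W_h)=\sum_j\phi_jP_j$. After a shift, $P_j$ is a principal submatrix of $P_\bx$, padded by an identity block. By Lemma~\ref{lem:S}, $C_j=C(P_j,P_j')$ satisfies $\|C_j\|_F^2\le2S$.

Let $t$ be a time in the support of $\Omega_j$. Its weight in $W_h$ is the $\phi$-mass of an interval of $N>2s$ integers containing $j$. Such an interval contains $[-s,j]$ or $[j,s]$. Together with $I\preceq\bar P$ and $P_j\preceq\Gamma I$, this gives
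\[
\tau_jP_j\preceq\bar P,\qquad\tau_j=\max\Big\{\Gamma^{-1},\,\min\Big\{\sum_{i\le j}\phi_i,\sum_{i\ge j}\phi_i\Big\}\Big\},
\]
and the same inequality for $\bx'$. The matrix $\bar C=C(\bar P,\bar P')$ equals $\sum_j\phi_jV_j^*C_jV_j$, where $V_j=(P_j+P_j')^{1/2}(\bar P+\bar P')^{-1/2}$ satisfies $\|V_j\|^2\le1/\tau_j$. Moreover,
\[
\sum_j\frac{\phi_j}{\tau_j}\le2\int_0^1\frac{du}{\max\{u,\Gamma^{-1}\}}=2(1+L).
\]
Hence $\|\bar C\|_F^2\lesssim L^2S$.

\emph{Separating the bands.} Let $Q_A=\Pi_{2s}G_A$, so that $Q_A=Q_A\Pi_s$ and $P_\bx^A=Q_A\bar PQ_A^*+I-Q_AQ_A^*$. By Lemma~\ref{lem:S}(b), $C(P^A_\bx,P^A_{\bx'})=U_A^*\bar CU_A$ for the contraction
\[
U_A=(\bar P+\bar P')^{1/2}Q_A^*(P_\bx^A+P_{\bx'}^A)^{-1/2}.
\]
For two arcs $A,B\in\mathcal D_h$,
\[
Q_A\bar PQ_B^*=\Pi_{2s}\big(G_AG_B+Z\,G_AW_hG_B\,Z^*\big)\Pi_{2s}.
\]
In the Fourier basis, the entry $(\theta,\theta')$ of $W_h$ has modulus at most $\hat\phi(\theta-\theta')$. The last display is thus negligible when $5A$ and $5B$ are at distance at least $2^{-h}$, and so is $U_A^*U_B$. For each $A$, this covers all but at most $11$ arcs $B$. It follows that $\|\sum_AU_AU_A^*\|=\|[U_A^*U_B]_{A,B}\|\le12$. Finally, by Lemma~\ref{lem:S}(a),
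\[
\sum_{A\in\mathcal D_h}(1-e^{-S_A})\le\sum_{A\in\mathcal D_h}\|\bar CU_A\|_F^2\le12\|\bar C\|_F^2\lesssim L^2S .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:L}
On $\mathcal X$, $S\lesssim\nu L^7\psi$.
\end{proposition}
\begin{proof}
If $S\le1$, level $0$ gives $\psi\ge S/2$. Assume that $S>1$. For a circulant contraction $G$, let
\[
\sigma(G)=\Phi_{G\bar Z}(\Pi)-\tfrac12\Phi_{GZ_\bx}(\Pi)-\tfrac12\Phi_{GZ_{\bx'}}(\Pi).
\]
This is the divergence between the filtered series, so $\sigma(G)\ge0$ and $\sigma(I)=S$. Proposition~\ref{prop:cut} gives, for every arc $A$,
\begin{equation}\label{eq:split}
|\sigma(G)-\sigma(E_AG)-\sigma((I-E_A)G)|\lesssim\nu L^7 .
\end{equation}
We make two claims.

\emph{If $A\in\mathcal D_h$ and $1\le h\le H$, then $\sigma(E_A)\le S_A+O(\nu L^7)$.} As $E_A-E_AG_A$ is negligible, Lemma~\ref{lem:weyl} and Equation~\eqref{eq:split} give $\sigma(E_A)\le\sigma(G_A)+O(\nu L^7)$. Let $Z$ be any of $G_A\bar Z$, $G_AZ_\bx$ and $G_AZ_{\bx'}$. Then $(I-E_{5A})Z$ is negligible and $|5A|\lesssim L/s$. The difference $W_h-\Omega$ is supported on two intervals of length $O(s)$, so Equation~\eqref{eq:time} replaces $W_h$ by $\Omega$ at a cost $O(L^3)$. The window $\Pi_{2s}$ has at least $q/2$ lags. Two applications of Lemma~\ref{lem:extra}, with $M_0$ the projection onto the $2s$ lags missing on either side, replace it by $\Pi$ at a cost $O(\nu L^3)$. Hence $|S_A-\sigma(G_A)|\lesssim\nu L^3$.

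\emph{If $A\in\mathcal D_H$, then $\sigma(E_A)\lesssim\nu L^3$.} Apply Lemma~\ref{lem:band} to $\Pi E_A$ and to $\Omega E_A$, and then Lemma~\ref{lem:weyl}. This gives
\[
\sigma(E_A)\le\Phi_{E_A\bar Z}(\Pi)\lesssim L^2\min\{d(1+q|A|),\,1+N|A|\}.
\]
By Equation~\eqref{eq:H}, the minimum is $O(\nu L)$ if $q\le N$, and $O(L)$ otherwise.

Now start from the whole circle, and halve an arc $A$ whenever $S_A>1$ and its level is below $H$. Suppose that this procedure makes $\ell$ splits. It ends with $\ell+1$ arcs, each of which satisfies $\sigma(E_A)\lesssim\nu L^7$ by the two claims. Applying Equation~\eqref{eq:split} at each split gives $S\lesssim(\ell+1)\nu L^7$. The whole circle and every split arc each contribute at least $1/2$ to $\psi$. Thus $\psi\ge\frac12\max\{1,\ell\}$, and the result follows.
\end{proof}

A constant multiple of $\nu L^7\psi$ therefore shows that $K\lesssim\nu L^{10}$.

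\begin{rem}
Each $S_A$ can be computed from the dot-products between observations, through determinants of size at most $2m$. The bound $K\lesssim L^{10}n/p$ therefore extends to series in any set endowed with a kernel $\kappa$ such that $\kappa(x,x)\le\Lambda$. In the notation of \citet[\S3.1]{cd}, this is the case where $\kappa_2=\kappa$ and $\kappa_1$ is the sum of $\kappa$ over the $p$ coordinates. General kernels $\kappa_1$ are not covered.
\end{rem}

\subsection{Series of Small Amplitude}\label{subsec:small}

The remaining upper bound uses the log-Euclidean distance of \citet{arsigny}, and needs no lag structure.

\begin{proposition}
$K\lesssim L(1+\sqrt{p\Lambda})$.
\end{proposition}
\begin{proof}
Write $P=P_\bx$ and $Q=P_{\bx'}$, and consider the negative definite kernel
\[
\psi'=\|\log P-\log Q\|_F^2+L(1-e^{-S}).
\]
With the notation of Lemma~\ref{lem:S}, $\|\log P-\log Q\|_F^2\le\sum_iu_i^2$ \citep[Theorem 6.1.4]{bhatia}. Since $|u_i|\le L$, we have $u_i^2\lesssim L\log\cosh(u_i/2)$. Hence $\psi'\lesssim LS$.

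For the converse, let $a=2+\sqrt{q\Lambda}$. Form $\hat P$ and $\hat Q$ by truncating the eigenvalues of $P$ and $Q$ at $a$. As $\tr(P-I)\le q\Lambda$, at most $a$ eigenvalues of each matrix change. Lemma~\ref{lem:weyl} gives $S\le S(\hat P,\hat Q)+O(aL)$. Let $(\lambda_i,e_i)$ and $(\mu_j,f_j)$ be the eigenpairs of $P$ and $Q$, and set $\rho_{ij}=\min\{\lambda_i,a\}/\min\{\mu_j,a\}$. We use $\log\cosh(u/2)\le(\cosh u-1)/4$, and $\rho+\rho^{-1}-2\le a\log^2\rho$ on $[1/a,a]$, to obtain
\begin{align*}
8S(\hat P,\hat Q)&\le\tr(\hat P^{-1}\hat Q+\hat Q^{-1}\hat P-2I)=\sum_{i,j}\langle e_i,f_j\rangle^2(\rho_{ij}+\rho_{ij}^{-1}-2)\\
&\le a\sum_{i,j}\langle e_i,f_j\rangle^2\log^2(\lambda_i/\mu_j)=a\|\log P-\log Q\|_F^2 .
\end{align*}
If $S>1$, then $L\le2\psi'$ and so $S\lesssim a\psi'$. If $S\le1$, then $S\le2\psi'$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that no feature map does much better. Section~\ref{subsec:poincare} proves an inequality for random matrices, and Section~\ref{subsec:pulses} transfers it to time series. Section~\ref{subsec:unb} proves Theorem~\ref{theo:unbounded}.

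\subsection{A Poincar\'e Inequality for Rank-One Resampling}\label{subsec:poincare}

Let $Y$ and $Y_1$ be $2r\times r$ matrices of standard complex Gaussian entries, and let $u$ be uniform on the unit sphere of $\CC^{2r}$, all independent. With $\rho=1-\frac1{2r}$, set
\[
Y'=\rho Y+\sqrt{1-\rho^2}\,Y_1,\qquad Y''=Y+uu^*(Y_1-Y).
\]
Both matrices have the law of $Y$, and $Y''-Y$ has rank one.

\begin{lemma}\label{lem:poinc}
Every bounded continuous map $F$ into a Hilbert space satisfies
\[
\E\|F(Y)-F(Y')\|^2\le4\,\E\|F(Y)-F(Y'')\|^2 .
\]
Moreover, $\E\,S(I+YY^*,I+Y'Y'^*)\ge\frac{3r}{16}-\frac13$.
\end{lemma}
\begin{proof}
Expand each coordinate of $F$ in complex Wiener chaos \citep{janson}. A component of bidegree $(a,b)$ is a tensor with $a$ factors in $\CC^{2r}\otimes\CC^r$ and $b$ factors in the conjugate space. The operator $F\mapsto\E[F(Y')\mid Y]$ multiplies it by $\rho^{a+b}$. Given $u$, the operator $F\mapsto\E[F(Y'')\mid Y,u]$ is a projection $R_u$, which applies $I-uu^*$ or its conjugate in every factor.

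Let $j=\min\{\max\{a,b\},r\}$. Choose $j$ factors of the same type, and let $Q_i$ apply $uu^*$, or its conjugate, in the $i$-th one. These projections commute, so
\[
R_u\preceq\prod_{i\le j}(I-Q_i)\preceq I-\sum_iQ_i+\sum_{i<i'}Q_iQ_{i'} .
\]
We have $\E Q_i=I/(2r)$. Also, $\E Q_iQ_{i'}$ is the identity plus a swap, divided by $2r(2r+1)$. Hence
\[
I-\E R_u\succeq\Big(\frac j{2r}-\frac{j^2}{4r^2}\Big)I\succeq\frac j{4r}I,
\]
whereas $1-\rho^{a+b}\le j/r$. Summing over the components proves the first claim.

The matrices $U=(Y+Y')/2$ and $V=(Y-Y')/2$ are independent, with entries of variances $1-\frac1{4r}$ and $\frac1{4r}$. The average of $I+YY^*$ and $I+Y'Y'^*$ is $I+UU^*+VV^*$. Let $X=V^*RV$, where $R$ projects onto the orthogonal complement of the range of $U$. Then
\[
\log|I+UU^*+VV^*|\ge\log|I+UU^*|+\log|I+X| .
\]
The first term has expectation at least $\E\log|I+YY^*|+r\log(1-\frac1{4r})\ge\E\log|I+YY^*|-\frac13$. The matrix $X$ is complex Wishart of size $r$, with $r$ degrees of freedom and scale $\frac1{4r}$. Thus $\E\tr X=r/4$ and $\E\tr X^2=r/8$. The inequality $\log(1+x)\ge x-x^2/2$ proves the second claim.
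\end{proof}

\subsection{Series Made of Smooth Pulses}\label{subsec:pulses}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:main}]
Let $r=\lfloor cL^{-1}\min\{d,n/p,1+\sqrt{p\Lambda}\}\rfloor$ for a small absolute constant $c$. Since $K\ge1$, we may assume that $r$ exceeds any given absolute constant. If $c$ is small enough, then $4r\le d$, $4qr\le N$ and $r\le2c\sqrt{q\Lambda}/L$.

\emph{The pulse.} We choose a sequence $f$ of length at most $q$, with values in $[0,1]$, whose autocorrelation matrix $T=[\sum_tf_{t-i}f_{t-j}]_{0\le i,j\le p}$ satisfies
\begin{equation}\label{eq:pulse}
\|T\|\gtrsim q^2/L^2,\qquad T\text{ has essential rank }O(L^2).
\end{equation}
If $2s_1+1>q$, then $q\lesssim L$ and a single unit sample will do. Otherwise, let $h$ be the largest level with $2s_h+1\le q$, and take $f=\phi^h/\max\phi^h$. Then $\sum_tf_t\ge2^h\gtrsim q/L$. Testing $T$ on the constant vector and using the Cauchy--Schwarz inequality gives $\|T\|\ge\frac12(\sum_tf_t)^2$. The rank bound follows from Equation~\eqref{eq:phi} and Lemma~\ref{lem:band}.

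\emph{The series.} Given $Y\in\CC^{2r\times r}$, let $\hat Y$ be obtained by shrinking to norm $2\sqrt r$ every column whose norm is larger. Let $v_1,\dots,v_{2r}\in\RR^{4r}\subset\RR^d$ be the columns of
\[
\sqrt{\frac\Lambda{4r}}\begin{bmatrix}\Re\hat Y&-\Im\hat Y\\\Im\hat Y&\Re\hat Y\end{bmatrix}.
\]
The series $\bx(Y)$ starts with $p$ zeros, continues with blocks of length $2q$, and is completed by zeros. Each block is a pulse $(f_tv_i)_t$ followed by zeros, and each $v_i$ is used in $\ell=\lfloor N/(4qr)\rfloor$ blocks. Then $\bx(Y)\in\mathcal X$, no window meets two pulses, and
\[
P_{\bx(Y)}=I+\frac\ell N\,T\otimes\sum_iv_iv_i^T .
\]
A Chernoff bound shows that $\hat Y=Y$ outside an event of probability at most $r(2/e)^{2r}$.

\emph{Close pairs.} When no column is shrunk, the sums $\sum_iv_iv_i^T$ for $Y$ and $Y''$ differ by a matrix of rank at most $4$. In all cases they differ by a matrix of rank at most $4r$. Equation~\eqref{eq:pulse} and Lemma~\ref{lem:weyl} bound $S$ by $O(L^3)$ in the first case and by $O(rL^3)$ in general. Hence $\E\,S(\bx(Y),\bx(Y''))\lesssim L^3$.

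\emph{Distant pairs.} We have $\frac\ell N\|T\|\frac\Lambda{4r}\gtrsim q\Lambda/(Lr)^2$, so the left side is at least $1$ when $c$ is small. Apply Lemma~\ref{lem:S}(b) twice, first to compress to a top eigenvector of $T$ and then to take a convex combination with the identity. Passing from a complex matrix to its real form doubles $S$, so
\[
S(\bx(Y),\bx(Y'))\ge2S(I+\hat Y\hat Y^*,I+\hat Y'\hat Y'^*).
\]
Since $S(I+YY^*,I+Y'Y'^*)\le\|Y\|_F^2+\|Y'\|_F^2$, the Cauchy--Schwarz inequality shows that the event on which some column is shrunk contributes $O(1)$ to the expectation in Lemma~\ref{lem:poinc}. Thus $\E\,S(\bx(Y),\bx(Y'))\gtrsim r$.

Suppose that $S\le\|F(\bx)-F(\bx')\|^2\le KS$ on $\mathcal X$. Then $Y\mapsto F(\bx(Y))$ is bounded and continuous, and Lemma~\ref{lem:poinc} gives $r\lesssim KL^3$.
\end{proof}

\subsection{Scalar Series of Unbounded Amplitude}\label{subsec:unb}

The obstruction here is different. A very large observation reduces the divergence to a translation invariant function of a Toeplitz matrix, which behaves at large scales like its rank.

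\begin{proof}[Proof of Theorem~\ref{theo:unbounded}]
Suppose that $K(1,n,p,\Lambda)<K$ for every $\Lambda$. For $y\in\RR^p$ and $b>0$, consider the series $\sqrt N(y_1,\dots,y_p,b,0,\dots,0)$ of length $n$. Let $T(y)=[y_{t-j}]$, where $N\le j\le p$ and $p<t\le n$. This Toeplitz matrix has $N$ columns and $q-N\ge N$ rows.

The matrix of windows, divided by $\sqrt N$, has $T(y)$ as its last $q-N$ rows. Its first $N$ rows are $bI$ plus a matrix that does not depend on $b$. The divergence is invariant under congruence, so we may divide the first $N$ rows and columns of $P_\bx$ by $b$. As $b\to\infty$, the result tends to
\[
\begin{bmatrix}I&T(y)^T\\T(y)&I+T(y)T(y)^T\end{bmatrix}.
\]
Taking Schur complements, the divergence between the series attached to $y$ and $y'$ tends to $s(y-y')$, where
\[
s(y)=\log\big|I+\tfrac14T(y)^TT(y)\big| .
\]
Take a limit of approximating kernels along an ultrafilter as $b\to\infty$, with $\Lambda=2Nb^2$. Then average over translations of $y$ with an invariant mean, as in \citet{amm}. We obtain a negative definite function $\psi$ on $\RR^p$ with $s\le\psi\le Ks$. It is continuous, because $\sqrt\psi$ is subadditive and tends to $0$ at $0$. It grows logarithmically, so its L\'evy--Khinchin representation has no quadratic part:
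\[
\psi(y)=\int\big(1-\cos\langle\xi,y\rangle\big)\,\mu(d\xi),\qquad\mu\ge0 .
\]

Let $\gamma(\theta)=(\theta,\theta^2,\dots,\theta^p)$, so that $T(\gamma(\theta))$ has rank at most one. A nonzero polynomial has finitely many zeros. By compactness of the unit sphere, there is thus $c_p>0$ such that, for every $\xi$, $|\langle\xi,\gamma(\theta)\rangle|\ge c_p\|\xi\|$ on at least half of $[0,1]$. Let $\theta$ be uniform on $[0,1]$, and let $g\in\RR$ and $\mathbf g\in\RR^p$ be standard Gaussian, all independent. For $a>0$,
\[
\E\big[1-\cos\langle\xi,a\mathbf g\rangle\big]=1-e^{-a^2\|\xi\|^2/2}\le2\,\E\big[1-\cos\langle\xi,ag\gamma(\theta)/c_p\rangle\big].
\]
Integrating against $\mu$ gives $\E\,s(a\mathbf g)\le2K\,\E\,s(ag\gamma(\theta)/c_p)$. The determinant $|T(y)^TT(y)|$ is a nonzero polynomial in $y$, so its logarithm is integrable under the Gaussian law. The left side is therefore at least $2N\log a$ minus a constant that does not depend on $a$. The right side is at most $4K\log a$ plus such a constant, for $a\ge1$. Letting $a\to\infty$ gives $K\ge N/2$.
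\end{proof}

\subsection{Conclusion and Discussion}

On series of fixed length and bounded amplitude, Theorem~\ref{theo:main} determines up to logarithmic factors how much of the infinite divisibility of autoregressive kernels can be recovered. The loss is polylogarithmic when the dimension is small, when the windows span a fixed fraction of the series, or when $p\Lambda$ is small. When all three of $d$, $n/p$ and $p\Lambda$ are polynomially large in $n(2+\Lambda)$, every Hilbertian representation loses a polynomial factor.

We have not optimized the powers of $L$. With our constants the filter bank improves on the Bhattacharyya kernel only for large orders, and we make no claim about its empirical performance. We have not treated collections of series of different lengths. Finally, Theorem~\ref{theo:unbounded} shows that the distortion of scalar series depends on their amplitude, but we do not know whether it stays bounded as $n$ and $p$ grow with $\Lambda$ fixed.

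\end{document}
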